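# A Square-Root Law for the Batteries of Large Energy Harvesting Networks With Startup Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A transmitter that pays an energy $\gamma$ at every startup and has a battery of capacity $B$ cannot time-share for free. This paper determines the resulting loss as $B$ grows, in the worst case over Gaussian interference networks of all sizes. Interference is treated as noise, and the transmitters have fixed, identical, peak-limited hardware. For static channels and bounded i.i.d. energy arrivals, the worst-case fraction of the time-sharing sum-rate that is lost is $\Theta(\sqrt{\gamma/B})$. For single-carrier on/off transmitters it is $(1.108\ldots+o(1))\sqrt{\gamma/B}$. Given a time-sharing distribution and a common random seed, an online rule without messages achieves the upper bound. The converse holds for centralized offline schedulers, even with constant arrivals. With constant arrivals and at most $T$ links, the worst-case loss is $\min\{B^{-1/2},\sqrt T/B\}$ up to logarithmic factors. Nearest-neighbor networks on a planar grid already attain this order, whereas line networks of bounded width with finitely many power levels lose only $O(\log B/B)$. Finally, for arbitrary time-varying channels and arrivals, unlimited batteries, and initial energy at least $B$ per node, the worst-case relative duality gap is $\Theta(B^{-1/3})$.**

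***Index Terms*—Energy harvesting, Gaussian interference channel, startup power consumption, time sharing, finite battery, duality gap.**

## I. Introduction

Energy harvesting transmitters have two reasons to alternate between activity and silence: their circuits drain the battery while they are on, and their signals interfere. Each return to activity, however, costs energy. Gregori, Payaró, and Palomar [1] brought this startup cost into sum-rate maximization for the interference channel. They proposed a distributed offline algorithm that seeks stationary solutions and suggested it as a benchmark for online policies. Their work leaves open how much the global optimum loses to startups, and how much of that loss coordination and knowledge of the future can prevent.

The natural reference is the *time-sharing bound*, in which power vectors are mixed freely under average energy constraints. Such relaxations underlie bursty transmission with circuit power [2], [3] and the two-user policies of [4]. They also explain why the duality gap of multicarrier problems vanishes when the number of users is fixed [5], [6].

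Without startup costs, the time-sharing bound is inexpensive to approach. It is reached with unlimited batteries [7]. Huang and Neely [8] obtained a utility loss $O(\epsilon)$ in general networks with batteries of size $O(1/\epsilon)$, or $O(\log^2(1/\epsilon))$ under a condition on the dual function. Srivastava and Koksal [9] obtained a loss $O(\log^2B/B^2)$ for one node with a smooth utility. These two guarantees are the closest to the present ones, and neither charges for transitions. Scheduling with reconfiguration delays has been studied for a fixed network with unbounded queues [10]. Lower bounds on delay in large networks are known under complexity assumptions [11].

This paper gives bounds that are uniform over networks, together with unconditional converses. Its contributions are:

- Proving that, for static channels and bounded i.i.d. arrivals, batteries of size $\Theta(\gamma/\epsilon^2)$ are necessary and sufficient to keep the loss of every network below a fraction $\epsilon$. The exact constant is obtained for single-carrier on/off transmitters. In the worst case, the best offline schedule is then asymptotically no better than independent random time sharing.
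- Determining, for constant arrivals and up to logarithmic factors, how the worst-case loss depends on the number of links. It passes from order $1/B$ to order $1/\sqrt B$ as that number grows to about $B$, already on a grid with nearest-neighbor interference.
- Showing that, with constant arrivals and finitely many power levels, this degradation does not occur on a line of bounded width.
- Determining the order of the worst-case duality gap of the time-varying problem of [1] with startup costs, in terms of the initial energy and uniformly in the numbers of links and slots.

Section II gives the model. Sections III and IV prove the square-root law. Section V treats size and geometry, Section VI treats the time-varying problem, and Section VII concludes.

## II. System Model and Problem Formulation

There are $T$ links and $K$ subcarriers, and slots have unit duration. In slot $n$, transmitter $t$ selects $\mathbf p_t(n)\in\mathcal A^K$, where $\{0,p_{\max}\}\subseteq\mathcal A\subseteq[0,p_{\max}]$. For $\mathbf p=(\mathbf p_t)_{t=1}^T$, link $t$ has rate

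$$r_t(\mathbf p)=\sum_{k=1}^K\log\left(1+\frac{h_{tt}(k)p_t(k)}{\sigma_t^2(k)+\sum_{t'\ne t}h_{t't}(k)p_{t'}(k)}\right).$$

In particular, silencing a transmitter never harms another link.

We use the consumption model of [1, Eq. (5)], with $\alpha,\gamma>0$ and $\beta\ge0$. All nodes are off before slot 1, and node $t$ spends

$$e_t(n)=c(\mathbf p_t(n))+\gamma\,\mathbb 1\{\mathbf p_t(n-1)=\mathbf 0,\ \mathbf p_t(n)\ne\mathbf 0\},$$

$$c(\mathbf p_t)=\sum_kp_t(k)+\alpha\,\mathbb 1\{\mathbf p_t\neq\mathbf 0\}+\beta\sum_k\mathbb 1\{p_t(k)>0\}.$$

Let $c_-$ and $c_+$ be the infimum and supremum of $c$ over nonzero vectors, and let $\rho=c_+/c_-$. A *single-carrier on/off transmitter* has $K=1$ and $\mathcal A=\{0,p_{\max}\}$, so that $\rho=1$. More generally, $\rho$ is close to 1 when $\alpha$ dominates the consumption.

The arrivals $E_t(n)\in[0,\bar E]$, where $\bar E\ge c_+$, are i.i.d. over time with means $\mu_t>0$. They may be dependent across nodes. The batteries obey

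$$b_t(1)=B,\qquad e_t(n)\le b_t(n),\qquad b_t(n+1)=\min\{B,\ b_t(n)-e_t(n)+E_t(n)\}.$$

For constant arrivals, every interval $J$ of slots therefore satisfies

$$\sum_{n\in J}e_t(n)\le B+\mu_t|J|.\tag{1}$$

Let $R^\star(B)$ be the upper limit, as $N\to\infty$, of the expected optimal sum-rate per slot over $N$ slots when all arrivals are known in advance. The time-sharing bound is

$$U=\sup_\pi\Big\{\mathbb E\sum_tr_t(\mathbf P)\ :\ \mathbf P\sim\pi,\quad\mathbb E\,c(\mathbf P_t)\le\mu_t\ \ \forall t\Big\},\tag{2}$$

where $\pi$ is finitely supported. The law of large numbers gives $R^\star(B)\le U$. The *loss* of a network with $U>0$ is $1-R^\star(B)/U$.

Our main object is $\epsilon^\star(B)$, the supremum of the loss over all $T$, gains, noise powers, and arrival laws. The hardware $(K,\mathcal A,\alpha,\beta,\gamma,\bar E)$ is fixed. Unless stated otherwise, constants depend only on the hardware, and limits are taken as $B\to\infty$.

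## III. The Random Block Algorithm

Holding a power vector for $L$ slots limits the startup overhead to order $1/L$. Drawing the vectors at random causes battery fluctuations that cost order $L/B$. The following rule balances these effects. Define

$$\theta=c_+L+\gamma,\qquad\delta=\frac{\gamma}{c_-L},\qquad D_t(\mathbf P)=L\,c(\mathbf P_t)+\gamma\,\mathbb 1\{\mathbf P_t\ne\mathbf 0\}\le\theta.$$

**Algorithm 1** Random Block Time Sharing

**Input:** a distribution $\pi$ feasible in (2), a block length $L$, and a common random seed.

**Initialization:** each node sets a counter $x_t:=B-\theta$.

**Step 1:** Draw a fresh $\mathbf P\sim\pi$ from the common seed.

**Step 2:** If $x_t\ge\theta$, node $t$ uses $\mathbf P_t$ for $L$ slots and subtracts $D_t(\mathbf P)$ from $x_t$. Otherwise it is *blocked* and stays silent.

**Step 3:** Let $A_t$ be the energy harvested in the block, multiplied by $\mathbb E\,c(\mathbf P_t)/\mu_t$. Set $x_t:=\min\{B-\theta,\ x_t+A_t\}$ and go to Step 1.

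The rule is feasible because $b_t\ge x_t$ at every block boundary. Indeed, a battery that overflows during a block ends it with at least $B-\theta$. Otherwise its net change is at least that of the counter.

*Theorem 1: Let $v=\bar E+(1+\delta)\theta$ and $s=(2\delta/v)e^{-2\delta\bar EL/v}$, and assume $B>2\theta+\bar EL$. In every network of Section II, Algorithm 1 gives each link a long-run expected rate of at least $(1-\epsilon_L)\,\mathbb E\,r_t(\mathbf P)$, where*

$$\epsilon_L=\frac{\delta}{1-e^{-s(B-2\theta-\bar EL)}}.$$

*For a suitable $L$, depending only on $B$ and the hardware, $\epsilon_L=(\kappa+o(1))\sqrt{\rho\gamma/B}$, where*

$$\kappa=\min_{y>0}\frac{\sqrt{y/2}}{1-e^{-y}}=1.108\ldots\tag{3}$$

*Proof:* See Appendix A. ∎

*Remark 1:* The guarantee holds link by link, so it scales the whole time-sharing rate region. Finding an optimal $\pi$ includes the static sum-rate problem, which is NP-hard [6]. Theorem 1 applies to any feasible $\pi$, however it is found.

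## IV. Worst-Case Optimality of Random Time Sharing

The fluctuations in Algorithm 1 come from its own randomness, so one might expect a planned schedule to avoid them. In large networks this is impossible in general.

*Theorem 2: For the model of Section II,*

$$(\kappa-o(1))\sqrt{\gamma/B}\ \le\ \epsilon^\star(B)\ \le\ (\kappa+o(1))\sqrt{\rho\gamma/B}.$$

*The lower bound holds with constant arrivals. For single-carrier on/off transmitters, $\epsilon^\star(B)\sim\kappa\sqrt{\gamma/B}$.*

### A. Networks Defined by a Graph

Given a graph on the links, set all noise powers to 1 and all gains outside subcarrier 1 to zero. On subcarrier 1, the direct gains are $h=\alpha/p_{\max}^2$. The cross gains are $\Gamma$ between adjacent links and zero otherwise. Put

$$c_0=p_{\max}+\alpha+\beta,\qquad r_0=\log(1+hp_{\max}).$$

The members of an independent set can simultaneously obtain rate $r_0$ at consumption $c_0$.

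Call a link *useful* in a slot if its signal to interference plus noise ratio (SINR) exceeds $h/\Gamma$. Let $y_t(n)=c_0r_t(\mathbf p(n))/r_0$ for useful links, and $y_t(n)=0$ otherwise.

*Lemma 1: In each slot, the useful links form an independent set, $y_t\le\min\{c_0,c(\mathbf p_t)\}$, and $\sum_tr_t\le(r_0/c_0)\sum_ty_t+Th/\Gamma$.*

*Proof:* The SINRs of two adjacent links have product at most $(h/\Gamma)^2$. Next, $hp^2\le\alpha$ on $[0,p_{\max}]$, so

$$\frac{h(p+\alpha+\beta)}{1+hp}\ge hp\ge\log(1+hp).$$

Hence $\log(1+hp)/(p+\alpha+\beta)$ is nondecreasing there, which gives the bound on $y_t$. Finally, a link that is not useful has rate at most $h/\Gamma$. ∎

We always choose $\Gamma$ last, large enough that the term $Th/\Gamma$ is negligible.

### B. A Kneser-Type Network

For an integer $m\ge2$, let $q=m^{-3}$. The graph $\mathcal K_m$ has one vertex for each $x\in\{1,\dots,m^3\}^{m^4}$, with *label set* $S(x)=\{i:x_i=1\}$. Two vertices are adjacent when their label sets are disjoint. A uniformly random vertex owns each label independently with probability $q$.

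*Lemma 2: (a) There is a random independent set of $\mathcal K_m$ that contains each vertex with probability at most $q$ and has expected size at least $(1-m^{-1/2})qT$.*

*(b) For every independent set, some label is owned by all but at most $\zeta qT$ of its members, where $\zeta=4/m+2m^3e^{-m/3}$.*

*Proof:* (a) Choose a uniform label and keep each owner $x$ with probability $\min\{1,m/|S(x)|\}$. Vertex $x$ is selected with probability $q\min\{|S(x)|/m,1\}$. Over a uniform vertex, $|S(x)|$ has mean $m$ and variance at most $m$, which gives the claim.

(b) We use the classical covering argument for intersecting families; see [12]. Discard the members with $S(x)=\emptyset$ or $|S(x)|>2m$. By the Chernoff bound they number at most $2e^{-m/3}T$.

Suppose that the remaining members have no common label. Fix one of them, $x$, and for each $i\in S(x)$ fix another, $x^i$, that lacks $i$. Every remaining member owns two distinct labels $i\in S(x)$ and $j\in S(x^i)$. There are therefore at most $4m^2q^2T=4qT/m$ of them. ∎

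The scheduler thus essentially picks one label per slot. To a random node, any such schedule looks random.

### C. Reduction to a Random Walk

For a finite sequence $\mathbf z$, define

$$\Phi_B(\mathbf z)=\max\sum_J\Big(\sum_{j\in J}z_j-B\Big),$$

where the maximum is over families, possibly empty, of disjoint index intervals $J$. Let $g=\lceil\gamma/\alpha\rceil$.

*Lemma 3: Let $0<\eta\le1$ and let $F$ divide $N$. Consider any $N$-slot allocation on $\mathcal K_m$ that satisfies (1) with a common $\mu_t=\mu\ge0$. Put $Q=qc_0N$ and $Y=T^{-1}\sum_{t,n}y_t(n)$.*

*There are independent nonconstant variables $z_1,\dots,z_{N/F}$, each confined to an interval of length $2c_0F$, with $\mathbb Ez_j=(qc_0-\mu)F+d_j$ and $d_j>0$, such that $D=\sum_jd_j$ and $V=\sum_j\operatorname{Var}z_j$ satisfy*

$$(1+\eta)(Q-Y+\zeta Q)+\frac{\gamma(g+qF^2)}{c_0F}\,Q\ \ge\ \mathbb E\,\Phi_B(\mathbf z),\tag{4}$$

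$$DV\ \ge\ \gamma(1-q)\big(\max\{Q-D/\eta,\,0\}\big)^2.\tag{5}$$

*Proof:* See Appendix B. ∎

Here $D$ measures the energy spent on startups and $V$ measures the irregularity of service. By (5), they cannot both be small. Their joint cost is

$$G_B(D,V)=\frac{D}{1-e^{-2BD/V}},$$

which is the classical overflow formula for regulated Brownian motion [13]. The next lemma shows that varying the drift and variance over time does not help.

*Lemma 4: For each $\omega\in(0,1)$ there are $\delta_0,C_\omega>0$ with the following property. Let the $z_j$ be independent, with positive means summing to $D$, positive variances summing to $V$, and $|z_j-\mathbb Ez_j|\le\delta_0B$. Then*

$$\mathbb E\,\Phi_B(\mathbf z)\ge(1-\omega)G_B(D,V)-C_\omega B.$$

*Proof:* See Appendix C. ∎

### D. Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, let $F=\lceil B^{2/3}\rceil$ and $\eta=B^{-1/4}$. Choose $m$ so large that $\zeta,m^{-1/2}\le1/B$ and $qF^2\le1$. Give every node of $\mathcal K_m$ the constant arrival $\mu=qc_0$.

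By Lemmas 1 and 2(a), it suffices to bound $1-Y/Q$ from below for all long feasible allocations. Fix $\omega$. Since $F=o(B)$, Lemmas 3 and 4 give, for large $B$ and all large multiples $N$ of $F$,

$$(1+\eta)(1-Y/Q)+O(B^{-2/3})\ge(1-\omega)\,G_B(d,V/Q),\qquad d=D/Q.$$

If $d\ge\kappa\sqrt{\gamma/B}$, we use $G_B(d,V/Q)\ge d$. Otherwise $d/\eta\to0$, and (5) gives $dV/Q\ge\gamma'$ with $\gamma'=(1-o(1))\gamma$. Taking $y=2Bd^2/\gamma'$ in (3) yields

$$G_B(d,V/Q)\ge\frac d{1-e^{-2Bd^2/\gamma'}}\ge\kappa\sqrt{\gamma'/B}.$$

Since $\omega$ is arbitrary, the theorem follows. ∎

*Remark 2:* For single-carrier on/off transmitters, the battery needed to guarantee a small loss $\epsilon$ in every network is asymptotic to $\kappa^2\gamma/\epsilon^2\approx1.23\,\gamma/\epsilon^2$. To leading order, it does not depend on the transmit power, the circuit power, or the randomness of the arrivals.

## V. Network Size and Geometry

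The graph $\mathcal K_m$ is very large and dense. Up to logarithmic factors, neither feature is needed.

A *grid network* has at most eight links at each point of $\mathbb Z^2$, with cross gains only between links at equal or neighboring points. Let $\epsilon^\star(B,T)$ be the supremum of the loss over all networks with at most $T$ links and constant arrivals.

*Theorem 3: Let $\Lambda=\min\{B^{-1/2},\sqrt T/B\}$. There is a constant $C$ such that, for all large $B$ and all $T\ge1$,*

$$\frac{\Lambda}{C\log^4B}\le\epsilon^\star(B,T)\le C\Lambda\sqrt{\log B}.$$

*The lower bound is attained by a grid network.*

*Proof:* See Appendices D and E. ∎

The construction encodes local constraints as conflicts, as in [14]. A schedule can improve its balance only by creating boundaries between regions that follow different patterns. In two dimensions, the random gain from a region is comparable to the length of its boundary, as in the Imry–Ma argument [15]. This prevents inexpensive corrections.

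One dimension behaves differently. A *line network of width $w$* consists of ordered groups of at most $w$ links, with cross gains only within a group or between consecutive groups.

*Theorem 4: If $\mathcal A$ is finite, every line network of width $w$ with constant arrivals has loss $O(\log B/B)$. The constant depends only on $w$ and the hardware.*

*Proof:* See Appendix F. ∎

## VI. The Duality Gap for Time-Varying Channels and Arrivals

We now return to problem (7) of [1], with the consumption model of Section II. The horizon $N$ is finite, the gains vary arbitrarily over time, and the batteries are unlimited. The constraints are

$$\sum_{n'\le n}e_t(n')\le\mathcal E_t(n)\qquad\forall t,n,\tag{6}$$

where the cumulative energy $\mathcal E_t$ is any known nondecreasing sequence.

Let $\mathrm{OPT}$ be the supremum of the total rate. Let $\mathrm{DUAL}$ be the supremum of the expected total rate over finitely supported random allocations that satisfy (6) in expectation. Since the zero allocation is strictly feasible, $\mathrm{DUAL}$ is the Lagrangian dual value associated with (6).

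*Theorem 5: Over all instances with $\mathrm{DUAL}>0$ and $\mathcal E_t(1)\ge B$ for every $t$, with any $T$ and $N$,*

$$\sup\left(1-\frac{\mathrm{OPT}}{\mathrm{DUAL}}\right)=\Theta(B^{-1/3}).$$

*The lower bound holds with static channels and no arrivals after the first slot.*

*Proof:* See Appendix G. ∎

The upper bound is constructive: it rounds any random allocation that is feasible in expectation into one that satisfies every constraint exactly.

## VII. Conclusion

For static networks with i.i.d. arrivals, startup costs lead to a worst-case loss of order $\sqrt{\gamma/B}$. A local online rule meets this order, and centralized offline scheduling cannot improve it in the worst case. With constant arrivals, a network of fixed size loses only about $1/B$, so results on small networks can substantially underestimate the storage that large ones need.

Three points remain open: the exact constant when $\rho>1$, the logarithmic factors in Theorem 3, and the loss of typical networks governed by a path-loss law. The converses here use specially constructed gains.

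## Appendix

Symbols introduced in an appendix are local to it.

### A. Proof of Theorem 1

Fix a node with $a=L\,\mathbb E\,c(\mathbf P_t)>0$ and omit its index. In each block, $A$ and $D$ are independent of each other and of the counter $x$. They satisfy

$$\mathbb EA=a,\qquad A\le\bar EL,\qquad\operatorname{Var}A\le\bar Ea,\qquad\mathbb ED=(1+\delta')a$$

for some $\delta'\in[0,\delta]$. Hence $\mathbb E(A-D)^2\le\operatorname{Var}A+\mathbb ED^2\le av$. Taylor's formula and $sve^{s\bar EL}\le2\delta$ give

$$\mathbb Ee^{s(A-D)}-1\le-sa\delta'+\tfrac12s^2e^{s\bar EL}av\le sa(\delta-\delta').$$

Let $w(x)=e^{-s(B-\theta-x)}$ and $\psi(x)=x-w(x)/s$. The function $\psi$ is concave and has its maximum at $B-\theta$, so the truncation in Step 3 cannot decrease it.

If $x\ge\theta$, the expected change of $\psi$ is at least

$$-a\delta'-w(x)\,a(\delta-\delta')\ge-a\delta.$$

If $x<\theta$, it is at least $a\psi'(\theta+\bar EL)$. Since $\psi$ is bounded on $[0,B-\theta]$, the long-run average probability of being blocked is at most $\delta/\psi'(\theta+\bar EL)=\epsilon_L$.

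Blocking is independent of the current $\mathbf P$, and an unblocked link obtains at least $r_t(\mathbf P)$. This proves the rate bound.

Finally, let $y$ minimize (3), so that $e^y=1+2y$, and take $L=\lceil\sqrt{2\gamma B/(c_-c_+y)}\rceil$. Then $s(B-2\theta-\bar EL)\to y$ and $\delta\sim\sqrt{y/2}\sqrt{\rho\gamma/B}$. ∎

### B. Proof of Lemma 3

*1) Blocks:* Assign to each slot the label that Lemma 2(b) provides for its useful links. Divide time into frames of $F$ slots. A *block* $b$ is the nonempty set of all slots in one frame that have a given label. Put

$$\ell_b=c_0|b|,\qquad a_b=\min\{\gamma,\eta\ell_b\}.$$

Choose a node $t$ uniformly at random, and let $\xi_b$ indicate that it owns the label of $b$. Set

$$y_b=\xi_b\sum_{n\in b}y_t(n),\qquad u_b=\ell_b\xi_b-y_b\ge0.$$

Lemma 2(b) gives $\mathbb E\sum_bu_b\le Q-Y+\zeta Q$.

*2) Startups:* Call a block with $\xi_b=1$ *exceptional* if it meets the first $g$ slots of its frame, or if another block $b'$ of that frame has $\xi_{b'}=1$. The number $X_j$ of exceptional blocks in frame $j$ has mean at most $gq+F^2q^2$.

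A frame contains at most one nonexceptional block with $y_b>0$. Consider the $g$ slots before the first slot of that block in which the node is useful. Either the node is on throughout them and spends at least $g\alpha\ge\gamma$, or it starts up within the frame. In both cases it spends at least $\gamma$ in addition to $y_b$.

Moreover, $\gamma\mathbb 1\{y_b>0\}\ge a_b\xi_b-\eta u_b$, as follows by considering $y_b>0$ and $y_b=0$ separately. The energy spent in frame $j$ is therefore at least

$$\sum_{b\text{ in }j}\big[(\ell_b+a_b)\xi_b-(1+\eta)u_b\big]-\gamma X_j.$$

Define $z_j(\boldsymbol\xi)=\sum_{b\text{ in }j}(\ell_b+a_b)\xi_b-\mu F$. Applying (1) to disjoint intervals of frames gives

$$(1+\eta)\sum_bu_b+\gamma\sum_jX_j\ge\Phi_B(\mathbf z(\boldsymbol\xi)).\tag{7}$$

*3) Repeating a label does not help:* Write

$$\Phi_B(\mathbf z(\boldsymbol\xi))=\max_{\boldsymbol\phi\in\{0,1\}^{N/F}}\sum_j\big[\phi_jz_j(\boldsymbol\xi)-B\phi_j(1-\phi_{j-1})\big],\qquad\phi_0=0.$$

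The objective is quadratic in $(\boldsymbol\phi,\boldsymbol\xi)$ with nonnegative mixed coefficients, so it is supermodular. We use two standard facts:

- Maximizing a supermodular function over some of its coordinates preserves supermodularity [16].
- For fixed marginals, the expectation of a supermodular function is largest when its arguments are comonotone [17].

Blocks with the same label have identical $\xi_b$, and different labels are independent. Treating one label at a time, we may therefore replace all $\xi_b$ by independent Bernoulli$(q)$ variables without increasing $\mathbb E\Phi_B$.

Let $z_j$ be the resulting variables. Taking expectations in (7) proves (4). The stated ranges and means hold with $d_j=q\sum_{b\text{ in }j}a_b$.

*4) The tradeoff:* Let $\mathcal B$ be the set of blocks with $a_b=\gamma$. The other blocks have $\ell_b=a_b/\eta$, so $q\sum_{\mathcal B}\ell_b\ge Q-D/\eta$. Also,

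$$D\ge q\gamma|\mathcal B|,\qquad V\ge q(1-q)\sum_{\mathcal B}\ell_b^2.$$

The Cauchy–Schwarz inequality gives (5). ∎

### C. Proof of Lemma 4

Rescale so that $B=1$, and write $G=G_1$. The function $G$ is convex and homogeneous, hence subadditive, and

$$\max\{D,V/2\}\le G(D,V)\le D+V/2.$$

For a continuous path $f$, let $\Phi_b(f)$ be the supremum of $\sum(f(t)-f(s)-b)$ over finite families of nonoverlapping intervals $[s,t]$. This functional is convex. On linearly interpolated partial sums it agrees with the discrete definition. Let $W$ be a standard Brownian motion on $[0,V]$, and let $b\ge1$.

*1) Constant drift:* Let $f(t)=W(t)+at$ with $a=D/V$. Reflect $f$ in $[0,b]$, starting at 0, and let $O$ be the regulator at the upper boundary [13].

Every interval satisfies $f(t)-f(s)-b\le O(t)-O(s)$. Equality holds from the last visit to 0 before an upcrossing to the last visit to $b$ before the next return to 0, or before time $V$. These intervals carry all the growth of $O$. Hence $\Phi_b(f)=O(V)$, which is integrable, also when $a=0$.

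Apply Itô's formula to the reflected path and a function $\psi$ with

$$\psi'(x)=\frac{1-e^{-2ax}}{1-e^{-2ab}}.$$

Here $\psi'(0)=0$, $\psi'(b)=1$, and $a\psi'+\psi''/2=a/(1-e^{-2ab})$. We obtain

$$\mathbb E\,\Phi_b(f)\ge\frac D{1-e^{-2ab}}-b\ge\frac{G(D,V)}b-b.$$

*2) Arbitrary drift:* Let $A$ be deterministic, continuous, and nondecreasing, with total increase $D$. Cyclically rotating the increments of a path increases $\Phi_b$ by at most $b$, because undoing the rotation splits at most one interval. Rotation preserves the law of $W$, and the average of all rotations of $A$ is the linear drift. By convexity,

$$\mathbb E\,\Phi_b(W+A)\ge G(D,V)/b-2b.\tag{8}$$

*3) Discrete sums:* Split the $z_j$ into consecutive groups with total variance in $[H,H+1]$, and possibly a last group with variance below $H$. This is possible if $\delta_0\le1$.

Consider a full group, and now let $D,V$ denote its totals. Interpolate its centered partial sums and its cumulative means linearly, using cumulative variance as time. Call the second path $A$.

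Prokhorov's invariance principle [18] states that such centered paths converge in law to Brownian motion for independent arrays satisfying Lindeberg's condition. Consequently, for any $\nu>0$, a small enough $\delta_0$ allows every such path to be coupled with $W$ within uniform distance $\nu$, except on an event of probability at most $\nu$.

Take $b=1+2\nu$. Outside that event, $\Phi_1(\mathbf z)\ge\Phi_b(W+A)$. On it, we use $\Phi_b(W+A)\le\Phi_1(W)+D$. For $\nu$ small in terms of $H$, the contribution of $\Phi_1(W)$ on the event is at most 1. Thus (8) gives

$$\mathbb E\,\Phi_1(\mathbf z)\ge(1/b-\nu)\,G(D,V)-2b-1.$$

Since $G(D,V)\ge H/2$, choosing $H$ large and then $\nu$ small makes this at least $(1-\omega)G(D,V)$.

For the last group, a single interval gives $\mathbb E\Phi_1\ge D-1\ge G(D,V)-H/2-1$. Finally, $\Phi_1$ is superadditive over groups and $G$ is subadditive. Summing proves the lemma. ∎

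### D. Proof of the Lower Bound in Theorem 3

*1) One link:* Use the one-vertex graph with $\mu=\alpha/2$, for which $U\ge r_0\mu/c_0$. By (1), an active period lasts at most $2B/\alpha$ slots and spends at most $2B$. Of this energy, $\gamma$ produces no rate. By Lemma 1, the loss is at least $\gamma/(2B)$.

Let $k=\lceil\log_2B\rceil$. The one-link bound suffices if $T<8k^2$. Otherwise, let $d$ be the largest power of two with $d^2\le\min\{2^k,T/(8k^2)\}$, and set

$$\eta=c_1\min\Big\{B^{-1/2}k^{-3/4},\ \frac d{B\sqrt k}\Big\},$$

where $c_1$ is a small constant. We prove a loss $\Omega(\eta/k^2)$, which is $\Omega(\Lambda/k^4)$. One link again suffices if $B\eta<1$, so assume $B\eta\ge1$. Put

$$L=\lfloor1/(2\eta)\rfloor,\qquad M=\lceil(64B/(c_0L))^2\rceil,\qquad W=ML.$$

Then $\sqrt M\le C_2B\eta$, where $C_2$ does not depend on $c_1$.

*2) The network:* Divide a $kd\times kd$ grid into $d^2$ cells of $k\times k$ sites. Give each cell $z$ a polynomial over $\mathbb F_2$,

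$$f_z(w)=a_0^z+\sum_{i,j}a^z_{ij}w_iw_j,\qquad w\in\mathbb F_2^k.$$

Order the sites of each cell along a snake path. For each word $w$, define a set $I(w)$ with one triple per site. At row $i$ and column $j$ of cell $z$, its triple is $(u,v,\sigma)=(w_i,w_j,\sigma)$, where $\sigma$ is $a_0^z$ plus the terms of $f_z(w)$ up to and including that site.

The links at a site are the triples that occur there in some $I(w)$. Two links are adjacent in the following cases:

- They share a site.
- Their sites are horizontal neighbors and their $u$ differ.
- Their sites are vertical neighbors and their $v$ differ.
- Their sites are consecutive on a snake and they violate $\sigma=\sigma_{\rm previous}+a^z_{ij}uv$.

The horizontal and vertical rules also apply across cell boundaries. Link $t$ harvests $c_0$ times the fraction of words with $t\in I(w)$. Each $I(w)$ is independent, so $U\ge r_0k^2d^2$. The total harvest is $c_0k^2d^2$ per slot.

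Call a cell *complete* in slot $n$ if each of its sites has a useful link. The rules then force those links to agree with $I(w)$ for a unique word $w=w_n(z)$, since the diagonal sites identify the row bits with the column bits. Neighboring complete cells have the same word. Put $w_n(z)=0$ for incomplete cells.

*3) Choice of the polynomials:* For any array of words $(w_n(z))$ over $W$ slots, let $N_z(w)$ count the slots with $w_n(z)=w$. Define

$$\chi_z=(-1)^{f_z},\qquad S_z=\sum_n\chi_z(w_n(z)),\qquad m_z=2^{-k}\sum_w\chi_z(w).$$

A *wall* is a slot together with a pair of neighboring cells whose words differ. Let

$$\Xi=\max\sum_z\big(\|N_z\|_2/\sqrt3-|S_z|\big),$$

where the maximum is over arrays with at most $4\eta Wd^2$ walls. We claim that some choice of polynomials satisfies

$$\Xi+W\sum_z|m_z|\le CWd^2\big(k^{3/2}\eta+\sqrt k/d\big).\tag{9}$$

Choose all coefficients independently and uniformly. The values of $\chi_z$ at any four distinct words are independent signs, since the second-order Reed–Muller code has dual distance 8. Thus $\mathbb E|m_z|\le2^{-k/2}\le1/d$. For a fixed array, the fourth-moment inequality

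$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\tag{10}$$

gives $\mathbb E|S_z|\ge\|N_z\|_2/\sqrt3$.

Let $\varepsilon_z$ be independent random signs. The cells are independent, so symmetrization followed by the contraction principle for the map $|\cdot|$ [19] gives

$$\mathbb E\,\Xi\le2\,\mathbb E\max\sum_z\varepsilon_z|S_z|\le2\,\mathbb E\max\sum_z\varepsilon_zS_z.\tag{11}$$

Put $g_w(z)=\varepsilon_z\chi_z(w)$. Let $\lambda$ be the maximum of $2^{-j}|\sum_{z\in\mathcal Q}g_w(z)|$ over all words $w$ and all dyadic squares $\mathcal Q$ of cells, where $2^j$ is the side of $\mathcal Q$. This is a maximum of at most $2^{2k+1}$ normalized sums of independent signs, so $\mathbb E\lambda=O(\sqrt k)$.

Let $\Pi_j$ denote averaging over dyadic squares of side $2^j$. For a set $A$ of cells, let $|\partial A|$ count the neighboring pairs that it separates. Then

$$\|\Pi_jg_w\|_\infty\le\lambda2^{-j},\qquad\|\mathbb 1_A-\Pi_{j+1}\mathbb 1_A\|_1\le2^j|\partial A|.$$

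For the second inequality, join each ordered pair in a square of side $s$ by a horizontal and then a vertical path. Each edge is used at most $s^3/2$ times, and averaging divides by $s^2$. Telescoping over scales gives

$$\langle g_w,\mathbb 1_A\rangle=\langle\Pi_{\log_2d}\,g_w,\mathbb 1_A\rangle+\sum_{j<\log_2d}\langle\Pi_jg_w,\mathbb 1_A-\Pi_{j+1}\mathbb 1_A\rangle\le\lambda\Big(\frac{|A|}d+k|\partial A|\Big).$$

Apply this to $A=\{z:w_n(z)=w\}$ and sum over $w$ and $n$. Every admissible array satisfies

$$\sum_z\varepsilon_zS_z\le\lambda\,(Wd+8k\eta Wd^2).$$

By (11), inequality (9) holds in expectation. Fix polynomials for which it holds.

*4) Consequences of a small loss:* For cell $z$ and slot $n$, let $\Delta_n(z)$ be the sum of three nonnegative quantities:

- the shortfall $k^2-\sum_{t\text{ in }z}y_t(n)/c_0$;
- the number of links in $z$ that are on but not useful;
- the number of startups in $z$.

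Suppose that the loss is below $\epsilon=\eta/[3k^2(1+c_0/\alpha+c_0/\gamma)]$. Then there are arbitrarily long allocations in which $\sum y_t(n)$ is at least a fraction $1-2\epsilon$ of the harvest. Each unit of the second and third quantities wastes at least $\alpha$ and $\gamma$, respectively. Hence, in some window of $W$ slots, $\Delta$ has average at most $\eta$. Restrict attention to that window.

An incomplete cell has $\Delta\ge1$, so the array has at most $4\eta Wd^2$ walls.

Split the window into $M$ runs of $L$ slots. At least half of the pairs (cell, run) have total $\Delta$ below 1. In such a pair the cell is always complete, only useful links are on, and no link starts up. Its word is therefore constant during the run. If cell $z$ has $M_z$ such runs, then $\|N_z\|_2\ge L\sqrt{M_z}\ge LM_z/\sqrt M$. Consequently,

$$\sum_z|S_z|\ge d^2L\sqrt M/4-\Xi.\tag{12}$$

Now consider the last site of cell $z$. At most four of its links have $\sigma=0$, and their total harvest is $c_0(1+m_z)/2$ per slot. In a slot with $\chi_z(w_n(z))=1$, the sum of their $y_t/c_0$ and $\Delta_n(z)$ is at least 1. By (1), the number of such slots is at most

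$$4B/c_0+W(1+m_z)/2+\sum_n\Delta_n(z).$$

The same argument applies to $\sigma=1$. Therefore

$$\sum_z|S_z|\le d^2(8B/c_0+2\eta W)+W\sum_z|m_z|.\tag{13}$$

Combine (9), (12), and (13) with $8B/c_0\le L\sqrt M/8$. For a constant $C_3$ independent of $c_1$,

$$\tfrac18\le C_3\sqrt M\big(k^{3/2}\eta+\sqrt k/d\big)\le C_2C_3(c_1^2+c_1).$$

This is false for small $c_1$, so the loss is at least $\epsilon$. ∎

### E. Proof of the Upper Bound in Theorem 3

Theorem 1 covers $T\ge B/\log B$, so assume the opposite. By Carathéodory's theorem, any $\pi$ can be reduced to $I\le T+2$ atoms $\mathbf P^i$, with probabilities $\pi_i>0$, while preserving its sum-rate and consumptions.

Modify Algorithm 1 by appending $L_0=\lceil2\gamma/c_-\rceil$ silent slots to each block. Fix a node, and let $D_i=D_t(\mathbf P^i)$ and $\bar D=\sum_i\pi_iD_i$. We may assume $\bar D>0$. For $\delta\le1$, the harvest per block is at least

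$$(1+2\delta)L\mu_t\ge a:=(1+\delta/2)\bar D.$$

Credit the counter with exactly $a\le2\theta$ per block. Looking back to the last time the counter was full, the node can be blocked only if some run of immediately preceding blocks satisfies

$$\sum(D-a)>B-2\theta.\tag{14}$$

Choose independent phases $\varphi_i$ uniformly in $[0,1)$. Give atom $i$ the ticks $(j+\varphi_i)/\pi_i$, $j\in\mathbb Z$. Play one block for each nonnegative tick, in increasing order.

Fix a tick $\tau$ and condition on the phase of its atom. Let $n_i(u)$ count the ticks of atom $i$ in $[\tau-u,\tau)$. Always $|n_i(u)-\pi_iu|\le1$. For all other atoms these counts are independent, with means $\pi_iu$.

The sum in (14) equals $\sum_in_i(u)(D_i-a)$ for some $u$. This is at most $2\theta I-\delta\bar Du/2$, so only $u\le4\theta I/(\delta\bar D)$ matters. Cover this range by at most $4I/\delta+1$ intervals $[u',u'']$ of length $\theta/\bar D$. On each, the sum is at most

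$$\sum_i\big[n_i(u'')D_i-n_i(u')a\big].$$

This expression has mean at most $4\theta$. Its terms are independent and each has range at most $3\theta$. By Hoeffding's inequality, the blocking probability is at most

$$(4I/\delta+1)\exp\Big(-\frac{2(B-6\theta)^2}{9\theta^2I}\Big).$$

For $L=\lfloor c_2B/\sqrt{T\log B}\rfloor$ with a small constant $c_2$, this is at most $1/B$. Atom $i$ is played with frequency $\pi_i$, so the loss is at most $1/B+L_0/L$. ∎

### F. Proof of Theorem 4

Given $\pi$, silence every $\lceil B\rceil$-th group, choosing the offset whose groups have the least expected rate. This loses at most a fraction $1/B$ and leaves noninteracting segments of at most $B$ groups.

In one segment, let $s_i$ list the powers of groups $i-1$, $i$, and $i+1$. It takes at most $n_0=|\mathcal A|^{3wK}$ values and determines the rates and consumptions in group $i$. Replace the law of $(s_i)$ by the Markov chain with the same marginals on consecutive pairs. Every path of positive probability is a consistent power vector, and the expected rates and consumptions are unchanged.

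Tijdeman's theorem [20] provides, for any finite distribution, an infinite sequence in which every prefix count differs from its expectation by less than 1. Use one such sequence to select the two end states in successive blocks. Then bisect the segment recursively. For each interval and each value of its pair of end states, keep a separate sequence for the conditional law of its middle state. Advance that sequence whenever the pair occurs. By the Markov property, all generated paths have positive probability.

Over any prefix of blocks, the $\ell_1$ error of the counts of the outermost pair is at most $n_0^2$. Each bisection adds at most $n_0^3$, since stochastic kernels and marginalization do not increase $\ell_1$ distance. The counts of every $s_i$ therefore have error $O(\log B)$ at all times.

Play these vectors with the blocks and counters of Appendix E. The left side of (14) is $O(\theta\log B)$. For $L$ a small multiple of $B/\log B$, no node is ever blocked, and the loss is at most $1/B+L_0/L$. ∎

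### G. Proof of Theorem 5

*1) A rejection rule:* The following rule plays the role of Alaei's "magician" [21]. Let $X_i\in[0,1]$ be independent, let $H\ge1$, and define

$$S_i=\sum_{l\le i}(X_l-\mathbb EX_l),\qquad M_i=\max\{H,S_0,\dots,S_i\}.$$

Reject term $i$ when $S_{i-1}+1>M_{i-1}$. This decision depends only on earlier terms.

If $M_i>M_{i-1}$, then term $i$ is rejected and $X_i\ge M_i-M_{i-1}$. The rejected terms up to $i$ thus sum to at least $M_i-H\ge S_i-H$. It follows that the accepted terms up to $i$ sum to at most $\sum_{l\le i}\mathbb EX_l+H$.

Rejection requires the backward walk $l\mapsto S_{i-1}-S_{i-1-l}$ to stay above $-1$ and to end above $H-1$. Stop this walk when it first reaches $-1$ or below, and add 2. The result is a nonnegative martingale starting at 2. Hence the rejection probability is at most $2/(H+1)$.

*2) Upper bound:* Let $\epsilon=C_4B^{-1/3}$ for a large constant $C_4$, and put

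$$L=\lceil\gamma/(c_-\epsilon)\rceil,\qquad H=1/\epsilon,\qquad\vartheta=2L(c_++\gamma).$$

Take a random allocation that satisfies (6) in expectation. Replace it by zero with probability $2\epsilon$, and extend it by zero after slot $N$.

Let $\tau_0=1$, and choose each $\tau_j$ independently and uniformly in the $j$-th window of $L$ slots. On segment $j$, namely $[\tau_{j-1},\tau_j)$, follow an independent copy of the random allocation.

For a given node, let $Q_j$ be the energy that this copy spends on segment $j$, plus $\gamma$ if $j\ge2$ and the node is on at $\tau_{j-1}$. Then $Q_j\le\vartheta$, and $Q_j$ bounds the actual expenditure whatever happened earlier. Segments of the same parity are independent. Apply the rejection rule to $Q_j/\vartheta$ separately for each parity, and keep the node silent on its rejected segments.

Let slot $n$ lie in window $j$. Each slot is a cut with probability $1/L$, and an active slot costs at least $c_-$. Hence

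$$\sum_{i<j}\mathbb EQ_i\le(1+\epsilon)(1-2\epsilon)\mathcal E_t(n)\le(1-\epsilon)\mathcal E_t(n).$$

Only segments up to $j+1$ can have begun by slot $n$. The expenditure through that slot is therefore at most

$$(1-\epsilon)\mathcal E_t(n)+2(H+1)\vartheta.$$

The last term is $O(\epsilon^{-2})$, which is at most $\epsilon B$ when $C_4$ is large. Thus (6) holds for every outcome.

A node's rejection of a segment is independent of that segment's endpoints and copy, and rejections by other nodes only reduce interference. The expected total rate is at least $(1-2\epsilon)^2$ times that of the original random allocation. Some outcome achieves this value.

*3) Lower bound:* Use $\mathcal K_m$ with $\mathcal E_t\equiv B$, so that (1) holds with $\mu=0$. Take $F$ and $m$ as in Section IV-D, with also $qc_0F\le1$. Choose a multiple $N$ of $F$ such that $Q=qc_0N\in[B-\gamma-1,B-\gamma]$.

Holding the random independent set of Lemma 2(a) for all $N$ slots is feasible in expectation. Thus

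$$\mathrm{DUAL}\ge(1-1/B)(r_0/c_0)\,TQ.$$

For any feasible allocation, apply Lemma 3 with $\eta=1$. Put $Z=\sum_jz_j$, which has mean $Q+D$. Since $\Phi_B(\mathbf z)\ge\max\{Z-B,0\}$, inequality (4) gives

$$2(Q-Y)+O(B^{1/3})\ge\max\big\{D,\ \tfrac12\mathbb E|Z-\mathbb EZ|\big\}.$$

If $D\le B^{2/3}$, then (5) gives $V=\Omega(B^{4/3})$. In that case

$$\mathbb E(Z-\mathbb EZ)^4\le3V^2+4c_0^2F^2V=O(V^2),$$

and (10) yields $\mathbb E|Z-\mathbb EZ|=\Omega(B^{2/3})$. In either case $Q-Y=\Omega(B^{2/3})$. By Lemma 1, the relative gap is $\Omega(B^{-1/3})$. ∎
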